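# The Price of Curvature in Bilevel Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity bounds for Riemannian bilevel optimization (RBO) contain curvature constants, and it has not been known whether these belong to the problem or only to its analysis. We determine the dependence on curvature up to logarithmic factors. Let $\kappa$ be the lower-level condition number and $-K$ a lower bound on the lower-level curvature. Let $L_F$ and $\Delta$ be the smoothness constant and initial gap of the hyper-objective $F$. We give an adaptive algorithm that reaches $\|\mathcal GF(x)\|^2\le\epsilon$ with
$$\tilde{\mathcal O}\big(\sqrt\kappa\,L_F\Delta\,\epsilon^{-1}+\kappa\,K^{1/4}L_F^{1/2}\Delta\,\epsilon^{-3/4}\big)$$
gradients and Hessian-vector products. When the second term dominates, we prove that no deterministic algorithm can improve it, even one that knows every constant and starts from an exact lower-level solution. Negative curvature thus raises the optimal exponent of $\kappa$ from $1/2$ to $1$. For nonconvex–strongly-concave min-max problems on hyperbolic space, the exponent rises from $1/2$ to exactly $3/4$. When the lower level is merely concave, the optimal complexity is the Euclidean one times $\sqrt\zeta$ at every small accuracy, where $\zeta$ is the usual curvature constant.

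## 1 Introduction

Bilevel problems with variables on manifolds arise in meta-learning, metric learning, and the robust estimation of means and covariances [1–4]. They take the form
$$\min_{x\in\mathcal M_x}F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathcal M_y}g(x,y),\tag{1}$$
where $\mathcal M_x$ is a complete Riemannian manifold, $\mathcal M_y$ is a Hadamard manifold, and $g(x,\cdot)$ is geodesically strongly convex.

Shi, Xiao and Jiang [1] proposed AdaRHD, which solves (1) without knowing the smoothness, convexity or curvature parameters. They argue that the geometry makes (1) inherently harder than its Euclidean counterpart, and their bounds grow with the curvature. We ask whether this is true of every algorithm, and if so by how much. Three difficulties arise.

1. Negative curvature can slow down the solution of one geodesically convex problem [5, 6]. But a bilevel method warm starts, so it might pay this cost only once. A lower bound must force it to pay at every outer iteration.
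2. Euclidean hard instances couple the two levels through bilinear terms [12, 14–16]. Hyperbolic space has no nonconstant affine functions, so these terms are unavailable.
3. A matching algorithm must accelerate on a curved space while keeping its iterates in a ball of the smallest possible radius.

### 1.1 Related works

Table 1 lists the closest bounds. Appendix A gives a fuller account and credits the techniques we use.

**Table 1.** Queries needed for an $\epsilon$-stationary point, where $\epsilon$ bounds a *squared* norm. "NC-SC" and "NC-C" denote nonconvex–strongly-concave and nonconvex–concave min-max problems, and $\bar D$ bounds the radius of the set of maximizers. Our $\tilde\Theta$ bounds hold in the ranges of Theorems 3.2 and 3.3. At smaller curvature our upper bounds reduce to the Euclidean rates. The cited results differ in their domains, algorithm classes and stationarity measures.

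| Problem | Space | Reference | Complexity |
|---|---|---|---|
| Bilevel | Euclidean | [12], worst-case $L_F$ | $\tilde{\mathcal O}(\sqrt\kappa L_F\Delta/\epsilon)$ |
| | Riemannian | RHGD [2], worst-case $L_F$ | $\tilde{\mathcal O}(\zeta\kappa^2L_F\Delta/\epsilon)$ |
| | Riemannian | AdaRHD [1] | $\mathcal O(1/\epsilon^2)$ |
| | Riemannian | **Ours** | $\tilde\Theta(\kappa K^{1/4}L_F^{1/2}\Delta/\epsilon^{3/4})$ |
| NC-SC | Euclidean | [13–15] | $\tilde\Theta(\sqrt\kappa L\Delta/\epsilon)$ |
| | Riemannian | RAMMA-WC [11] | $\tilde{\mathcal O}(\zeta^4\sqrt{\zeta+\kappa}\,L\Delta/\epsilon)$ |
| | Riemannian | **Ours** | $\tilde\Theta(\kappa^{3/4}K^{1/4}L^{1/2}\Delta/\epsilon^{3/4})$ |
| NC-C | Euclidean | [13, 16] | $\tilde\Theta(L^2\bar D\Delta/\epsilon^{3/2})$ |
| | Riemannian | **Ours** | $\tilde\Theta(\sqrt\zeta\,L^2\bar D\Delta/\epsilon^{3/2})$ |

### 1.2 Contributions

1. We prove lower bounds showing that curvature is paid at every outer iteration. To our knowledge they are the first to separate Riemannian from Euclidean bilevel optimization. The hard bilevel instance satisfies the Lipschitz conditions of [1], including those on second derivatives.
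2. We give algorithms that match these bounds up to logarithmic factors. The bilevel algorithm takes no problem constant as input and assumes no bound on its iterates. It also removes the extra factor $1/\epsilon$ in the gradient complexity of AdaRHD.
3. We show that one rule governs all three problems in Table 1. An outer iteration costs $\sqrt{\kappa(1+r\sqrt K)}$ queries, where $r$ is the distance the lower-level solution can move during that iteration.

## 2 Preliminaries

We write $\mathcal G$ for the Riemannian gradient, $\mathcal H$ for the Hessian, $\mathcal G^2_{xy}$ for the cross derivative, $\mathcal P$ for parallel transport, and $B(y,r)$ for a closed ball; see [27]. Convexity always means geodesic convexity. A function of $(x,y)$ is *$L$-smooth* if each partial gradient is $L$-Lipschitz in each variable. Lipschitz conditions on vectors and operators use parallel transport, as in [1, Definition B.1].

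Let $\mathcal M_y$ be a Hadamard manifold with sectional curvature at least $-K$, and put
$$\zeta(r):=1+r\sqrt K.$$
This is within a factor $2$ of the usual constant $r\sqrt K\coth(r\sqrt K)$. Balls and distance functions on $\mathcal M_y$ are convex. The Hessian comparison theorem gives
$$\mathrm{Id}\preceq\mathcal H\big(\tfrac12d^2(\cdot,y)\big)\preceq\zeta(r)\,\mathrm{Id}\quad\text{on }B(y,r).\tag{2}$$
If $\tilde g$ is $\mu$-strongly convex with minimizer $y^*$, then
$$d(y,y^*)\le\frac{\|\mathcal G\tilde g(y)\|}\mu,\qquad\frac\mu2d^2(y,y^*)\le\tilde g(y)-\tilde g(y^*)\le\frac{\|\mathcal G\tilde g(y)\|^2}{2\mu}.\tag{3}$$
We denote hyperbolic space of curvature $-K$ by $\mathbb H^n_K$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the problem constants, the tolerances and their inverses.

## 3 Optimal algorithms and lower bounds

### 3.1 The lower-level solver

Algorithm 1 is a momentum method driven by a vector field $G$ that approximates a gradient. The right friction $\gamma$ is of order $\sqrt{\zeta/\kappa}$. The method finds it, and the step size, by a logarithmic grid search.

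> **Algorithm 1:** $\mathrm{Solve}(G,y^0,\eta)$
>
> For $k=1,2,\dots$ and all integers $i$ and $j\ge1$, set $\hat L=2^i$, $\gamma=2^{-j}$, $y=y^0$, $p=0$, and repeat $\lfloor2^k/((1+|i|)^2j^2)\rfloor$ times:
> 1. Set $z=\mathrm{Exp}_y(p)$ and $\bar p=\mathcal P_y^zp$. If $\|G(z)\|\le\eta$, return $z$.
> 2. Set $y\leftarrow\mathrm{Exp}_z(-G(z)/\hat L)$, and then $p\leftarrow\mathcal P_z^y\big((1-\gamma)\bar p-G(z)/(2\hat L)\big)$.

**Proposition 3.1.** *Let $\tilde g$ be $\mu$-strongly convex on $\mathcal M_y$ with minimizer $y^*$, and $L$-smooth on $B(y^*,11r)$, where $\zeta(11r)\le\kappa:=L/\mu$. Suppose that $\tilde g(y^0)-\tilde g(y^*)\le\mu r^2$, that $0<\eta\le\mu r$, and that $\|G-\mathcal G\tilde g\|\le\eta/(2000\kappa)$ on this ball. Then Algorithm 1 stops after $\tilde{\mathcal O}(\sqrt{\kappa\zeta(r)})$ evaluations of $G$.*

### 3.2 The adaptive bilevel algorithm

Algorithm 2 uses the approximate hypergradient of [1–3], with normalized steps and backtracking.

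> **Algorithm 2:** Input $(x_0,y_0)$, accuracy $\epsilon$, initial step length $\alpha_0$, tolerance $\eta$.
>
> Set $(x,y,\alpha)=(x_0,y_0,\alpha_0)$ and repeat:
> 1. By conjugate gradients, find $v$ with $\|\mathcal H_yg(x,y)[v]-\mathcal G_yf(x,y)\|\le\eta$.
> 2. Set $\widehat{\mathcal G}F=\mathcal G_xf(x,y)-\mathcal G^2_{xy}g(x,y)[v]$. If $\|\widehat{\mathcal G}F\|\le\frac34\sqrt\epsilon$, return $x$.
> 3. Set $x^+=\mathrm{Exp}_x(-\alpha\widehat{\mathcal G}F/\|\widehat{\mathcal G}F\|)$ and $y^+=\mathrm{Solve}(\mathcal G_yg(x^+,\cdot),y,\eta)$.
> 4. If $f(x^+,y^+)\le f(x,y)-\alpha\sqrt\epsilon/8$, set $(x,y)\leftarrow(x^+,y^+)$. Otherwise halve $\alpha$.

### 3.3 Complexity analysis

#### 3.3.1 Definitions and assumptions

**Definition 3.1.** A point $x$ is *$\epsilon$-stationary* if $\|\mathcal GF(x)\|^2\le\epsilon$. A *query* is a triple $(x,y,v)$ with $v\in T_y\mathcal M_y$. It returns the values and gradients of $f$ and $g$ at $(x,y)$, together with $\mathcal H_yg[v]$ and $\mathcal G^2_{xy}g[v]$. A *deterministic algorithm* chooses each query, and its output, as an arbitrary function of the manifolds, the constants, the starting point and the previous answers.

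**Assumption 3.1.** The manifold $\mathcal M_x$ is complete, and $\mathcal M_y$ is Hadamard with sectional curvature at least $-K$. The starting point satisfies $y_0\in\arg\min g(x_0,\cdot)$ and $F(x_0)-\inf F\le\Delta$.

The exact start ensures that our lower bounds do not come from the first lower-level solve.

**Assumption 3.2.** The functions $f,g$ are continuously differentiable, and $g(x,\cdot)$ is $\mu$-strongly convex on $\mathcal M_y$. A convex set $\mathcal U_y$ contains $B(y^*(x),R)$ for every $x$, and $g$ is $L$-smooth on $\mathcal M_x\times\mathcal U_y$. Moreover $\zeta(R)\le\kappa:=L/\mu$.

Smoothness has to be local. On $\mathbb H^n_K$, a function with condition number $\kappa$ exists only on balls of radius $\mathcal O(\kappa/\sqrt K)$ [5, 6].

**Assumption 3.3.** On $\mathcal M_x\times\mathcal U_y$, the function $f$ is $l_f$-Lipschitz and $L_f$-smooth, and $\mathcal H_yg$ and $\mathcal G^2_{xy}g$ are $\rho$-Lipschitz. The hyper-objective $F$ is $L_F$-smooth.

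We treat $L_F$ as a parameter in its own right. It can be far smaller than its worst-case value $(L_f+\rho l_f/\mu)(1+\kappa)^2$ [1], and an adaptive method should benefit from the difference.

#### 3.3.2 Complexity results

Define
$$r:=\frac{\kappa\sqrt\epsilon}{L_F},\qquad\mathcal Q:=\frac{L_F\Delta}\epsilon\sqrt{\kappa\,\zeta(r)},\qquad L_1:=(1+\kappa)\Big(L_f+\frac{\rho l_f}\mu\Big).$$
Since $y^*$ is $\kappa$-Lipschitz, $r$ bounds its displacement during a step of length $\sqrt\epsilon/L_F$.

**Theorem 3.1 (Upper bound).** *Suppose that Assumptions 3.1–3.3 hold, that $\epsilon\le L_F\Delta$, and that*
$$\frac{\sqrt\epsilon}{2L_F}\le\alpha_0\le\min\Big\{\frac R{22\kappa},\frac\Delta{\sqrt\epsilon}\Big\},\qquad0<\eta\le\min\Big\{\frac{\mu\sqrt\epsilon}{4(L_1+L)},\frac{\mu\epsilon}{64\,l_fL_F},\frac{L\sqrt\epsilon}{4L_F}\Big\}.$$
*Then Algorithm 2 returns an $\epsilon$-stationary point after $\tilde{\mathcal O}(\mathcal Q)$ queries.*

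**Remark 3.1.** An admissible $\alpha_0$ exists whenever $R\ge11r$, and $\eta$ enters the bound only through a logarithm. The choices $\alpha_0=\epsilon^{1/4}$ and $\eta=\exp(-\log^2(1/\epsilon))$ involve no problem constant and are admissible for all small $\epsilon$.

The next theorem is our main result.

**Theorem 3.2 (Lower bound).** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose that*
$$C_0\le r\sqrt K\le R\sqrt K\le c_0\kappa,\quad\epsilon\le c_0L_F\Delta,\quad L_f\ge C_0L_F,\quad l_f\ge C_0\sqrt{L_F\Delta},\quad\rho\ge L\sqrt K.$$
*For all large $n$ and every deterministic algorithm, there is a problem on $\mathcal M_x=\mathbb R^n$ and $\mathcal M_y=\mathbb R^n\times\mathbb H^n_K$, satisfying Assumptions 3.1–3.3, on which the algorithm needs at least $c_0\mathcal Q$ queries to output an $\epsilon$-stationary point.*

The proof rests on the fact that hyperbolic space converts precision into distance. To follow a geodesic for a length $D$ in the half-space model, one must know its endpoint to within $e^{-D}$. We build a smooth convex function that decreases along a geodesic whose endpoint solves an ill-conditioned linear system. Each unit of length then costs a further constant-factor reduction of the error in that system. The upper-level variable switches among many such geodesics, and the next upper-level descent direction is visible only near the end of the current one.

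**Corollary 3.1.** *Under the conditions of Theorem 3.2 with $R\ge11r$, the deterministic query complexity of Problem (1) is*
$$\tilde\Theta\big(\kappa\,K^{1/4}L_F^{1/2}\Delta\,\epsilon^{-3/4}\big).$$
*On flat spaces with the same remaining constants it is $\tilde{\mathcal O}(\sqrt\kappa L_F\Delta/\epsilon)$.*

**Remark 3.2.** At the upper end of the range, where $r\sqrt K\asymp\kappa$, every outer iteration costs $\Omega(\kappa)$ queries, so the inner loop cannot be accelerated. In contrast, suppose that $L_F$ takes its worst-case value, that $\rho\ge L\sqrt K$, and that the accuracy is nontrivial, $\sqrt\epsilon\le(1+\kappa)l_f$. Then $r\sqrt K\le1$, and Theorem 3.1 gives the Euclidean rate $\tilde{\mathcal O}(\kappa^{7/2}/\epsilon)$ of [12] with no curvature factor. Curvature matters when $F$ permits long steps.

### 3.4 Extension to Riemannian min-max problems

Now let $g=-f$, so that $F(x)=\max_yf(x,y)$. We drop Assumption 3.3 and use a retraction on $\mathcal M_x$.

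**Assumption 3.4.** For each $x$, the map $\mathrm{Retr}_x$ satisfies $\mathrm{Retr}_x(0)=x$ and $\mathrm{D}\mathrm{Retr}_x(0)=\mathrm{Id}$. On the ball $\mathbb B=\{u\in T_x\mathcal M_x:\|u\|\le\sqrt\epsilon/L\}$, the singular values of its differential are at least $1/2$. The function $\hat f_x(u,y):=f(\mathrm{Retr}_x(u),y)$ is $L$-smooth on $\mathbb B\times\mathcal U_y$.

For Euclidean $\mathcal M_x$, this follows from the smoothness of $f$. We consider two settings.

- **(SC)** Assumption 3.2 holds with $R\ge11r$, where now $r:=\sqrt{\kappa\epsilon}/L$.
- **(C)** The function $f$ is continuously differentiable. Each $f(x,\cdot)$ is concave and has a maximizer in $B(y_0,\bar D)$. With $r:=\bar D$, $R:=12\bar D$ and $\kappa:=L^2\bar D^2/\epsilon\ge\zeta(R)$, the function $f$ is $L$-smooth on $\mathcal M_x\times\mathcal U_y$, where $\mathcal U_y=B(y_0,R)$.

In setting (C) the function $F$ may be nonsmooth. There we call $x$ $\epsilon$-stationary if
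$$F(z)\ge F(x)-L\,d^2(x,z)-\epsilon/L\qquad\text{for all }z\in\mathcal M_x.\tag{4}$$
For Euclidean $\mathcal M_x$, condition (4) implies the usual Moreau-envelope bound $\|\nabla F_{1/(2L)}(x)\|^2\le8\epsilon$. Our lower bound also holds for the criterion $\|\nabla F_{1/(2L)}(x)\|^2\le\epsilon$.

> **Algorithm 3 (setting (SC)):** Put $\eta=\sqrt\epsilon/(32\kappa)$, $\nu=\eta/(4000\kappa)$ and $k=\lceil1+\log_4(\sqrt\epsilon/\nu)\rceil$.
>
> For $t=0,1,\dots$:
> 1. Set $\Gamma_t=\|\mathcal G_xf(x_t,y_t)\|$. If $\Gamma_t\le\sqrt\epsilon/2$, return $x_t$. Set $\lambda_t=16L\Gamma_t^2/\epsilon$.
> 2. Let $\tilde u(y)$ denote the result of $k$ iterations of $u\leftarrow\mathrm{Proj}_{\mathbb B}(-\nabla_u\hat f_{x_t}(u,y)/\lambda_t)$ from $u=0$. Put $G(y)=-(\mathcal G_y\hat f_{x_t})(\tilde u(y),y)$.
> 3. Set $y_{t+1}=\mathrm{Solve}(G,y_t,\eta)$ and $x_{t+1}=\mathrm{Retr}_{x_t}(\tilde u(y_{t+1}))$.

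In setting (C), we run Algorithm 3 on $f-\frac\mu2d^2(y,y_0)$ with $\mu=L/\kappa$ and smoothness constant $2L$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.4 hold and that $\epsilon\le L\Delta$. In either setting, put $\mathcal Q':=\frac{L\Delta}\epsilon\sqrt{\kappa\zeta(r)}$.*

1. *Algorithm 3 returns an $\epsilon$-stationary point after $\tilde{\mathcal O}(\mathcal Q')$ gradient queries.*
2. *If $C_0\le r\sqrt K$, $R\sqrt K\le c_0\kappa$ and $\epsilon\le c_0L\Delta$, then for all large $n$ every deterministic algorithm needs at least $c_0\mathcal Q'$ queries on some such problem with $\mathcal M_x=\mathbb R^n$ and $\mathcal M_y=\mathbb H^n_K$.*

In this range the complexities are
$$\tilde\Theta\big(\kappa^{3/4}K^{1/4}L^{1/2}\Delta\,\epsilon^{-3/4}\big)\ \text{ in (SC)},\qquad\tilde\Theta\big(\sqrt{\zeta(\bar D)}\,L^2\bar D\Delta\,\epsilon^{-3/2}\big)\ \text{ in (C)}.$$
With a strongly convex lower level and fixed $\kappa$, the curvature penalty disappears as $\epsilon\to0$. In setting (C) with $\bar D\sqrt K\ge C_0$, it persists for all small $\epsilon$.

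## 4 Conclusion

Negative curvature makes bilevel and min-max optimization harder, and warm starts do not remove the cost. Up to logarithms, the price is a factor $\sqrt{\zeta(r)}$ at every outer iteration, where $r$ is the displacement of the lower-level solution.

Our lower bounds concern deterministic algorithms with exact oracles in high dimension. Randomized algorithms and stochastic oracles are not covered. The hard bilevel instance uses a flat factor to move the hyperbolic variable quickly. We do not know whether the exponent $1$ persists when $\mathcal M_y$ is hyperbolic space alone.

# Appendix

## A Related works

**Riemannian and adaptive bilevel optimization.** Upper bounds for (1) appear in [1–4]. Adaptive methods for Euclidean bilevel problems and for Riemannian min-max problems appear in [24–26].

**Lower bounds on manifolds.** Obstructions to acceleration for one convex problem are proved in [5–7], and higher-order oracles are studied in [10]. Tight bounds for Lipschitz convex functions were obtained in [8, 9]. Our function $S$ below is an anisotropic relative of the function $\log\cosh\operatorname{dist}$, which [8] uses to restore convexity. Our proofs do not use these lower bounds.

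**Euclidean lower bounds.** We use Nesterov's quadratic chain [19], and the nonconvex chain and resisting oracle of [17]. Inserting an inner chain between consecutive outer coordinates is due to [14, 15]. Smooth indicators of progress appear in [18], and [16] keeps dual solutions bounded by normalizing the activations. Amplifying $x$ by a factor $\kappa$ through a quadratic lower level appears in [12].

**Acceleration.** Curvature-dependent friction goes back to [20, 21], and [11] obtains $\tilde{\mathcal O}(\sqrt{\zeta\kappa}+\zeta)$ proximal steps. Proposition 3.1 is an explicit gradient version that tolerates errors and confines its iterates. Its grid search follows the idea of [23]. Algorithm 3 combines an outer proximal step with dual acceleration, as in [13, 22]. We scale the proximal parameter with the squared gradient norm so that each lower-level displacement is $\mathcal O(r)$.

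## B Preliminary results for proofs

This appendix builds the common part of all the hard instances. Throughout, $K=1$ and $C$ denotes an absolute constant that may change from line to line.

We use the half-space model $\mathbb H^n=\{y=(w,h):w\in\mathbb R^{n-1},\,h>0\}$ with metric $(|dw|^2+dh^2)/h^2$ and base point $o=(0,1)$. The functions $1/h$ and $w_k/h$ are linear coordinates of the hyperboloid model. Hence the Hessian of each is the function itself times the metric.

Dots denote derivatives along a geodesic. For a unit-speed geodesic, put $\omega=\dot w/h$ and $\beta=\dot h/h$. Then
$$|\omega|^2+\beta^2=1,\qquad(\log h)^{\cdot\cdot}=-|\omega|^2.\tag{5}$$

**Lemma B.1.** *Let $B$ be a linear map, $c$ a vector, and $U=\log(1+|Bw-c|^2/h^2)$. At any point of a unit-speed geodesic:*

1. *$\ddot U\ge-2|B\omega|^2$ and $|\dot U|\le|B\omega|+2$.*
2. *If $|B\omega|\le|\omega|/2$, then $\ddot U\ge|B\omega|^2/4$.*

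*Moreover $\|\nabla^kU\|\le C(1+\|B\|)^k$ and $\|\nabla^k\log h\|\le C$ for $k=1,2,3$.*

*Proof.* Put $Z=(Bw-c)/h$, $z=|Z|$ and $Y=B\omega$. Then $\dot Z=Y-\beta Z$ and $\ddot Z=Z$. Let $Y_\parallel$ be the scalar component of $Y$ along $Z$, or along any direction if $Z=0$. Let $Y_\perp$ be the remaining part. Differentiating gives $\dot U=2z(Y_\parallel-\beta z)/(1+z^2)$ and
$$\frac{\ddot U}2=\frac{|Y_\perp|^2}{1+z^2}+\frac\Theta{(1+z^2)^2},\qquad\Theta=(1-z^2)(Y_\parallel-\beta z)^2+z^2(1+z^2).$$
The bound on $\dot U$ follows. If $z\le1$, then $\Theta\ge0$. If $z\ge1$, then $(Y_\parallel-\beta z)^2\le(1+Y_\parallel^2)(1+z^2)$ gives $\Theta\ge-Y_\parallel^2(1+z^2)^2$. This proves part 1.

For part 2 we have $|Y|\le|\omega|/2\le1/2$, and there are three cases.

- If $z^2\le1/2$, then $\Theta\ge\frac12(Y_\parallel-\beta z)^2+z^2\ge Y_\parallel^2/3$. Hence $\ddot U\ge\frac8{27}|Y|^2$.
- If $1/2\le z^2\le1$, then $\ddot U/2\ge z^2/(1+z^2)\ge1/3\ge|Y|^2$.
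- If $z\ge1$, then $(Y_\parallel-\beta z)^2\le(1-|\omega|^2)z^2+|\omega|z+\frac14\le1+z^2-\frac12|\omega|^2z^2$. Hence
$$\Theta\ge1+z^2+\tfrac12|\omega|^2z^2(z^2-1)\ge\tfrac14|\omega|^2(1+z^2)^2,$$
and $\ddot U/2\ge|Y|^2$.

For the last assertion, $\|\nabla Z\|\le\|B\|+z$, and $\nabla^2Z$ is $Z$ times the metric. Thus $\|\nabla^kZ\|\le(1+\|B\|)(1+z)$ for $k\le3$. The $k$th derivative of $Z\mapsto\log(1+|Z|^2)$ has norm at most $C(1+z)^{-k}$, so the chain rule gives the bound on $U$. The same argument with $\|\nabla^k(1/h)\|\le1/h$ handles $\log h$. ∎

### B.1 Hidden geodesics

Fix an integer $T\ge2$ and numbers $D\ge512$ and $\mu_0>0$ with $s:=\mu_0D\le2^{-18}$. Put
$$N=2^{-8}s^{-1/2}\ge2,\qquad q=1-\frac1N,\qquad m=\Big\lfloor\frac{ND}4\Big\rfloor,\qquad m'=m+\lceil N\rceil.$$
Let $e_{i,k}$, for $1\le i<T$ and $1\le k\le m'$, be orthonormal vectors in $\mathbb R^{n-1}$. Write $w_{i,k}=\langle w,e_{i,k}\rangle$, and let $w^\perp$ be the part of $w$ orthogonal to all of them. With $b^2=\sum_{k=1}^{m'}q^{2(k-1)}\le N$, define
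$$\mathcal Aw=\tfrac14\big(w^\perp,(w_{i,k+1}-qw_{i,k})_{i<T,\,k<m'}\big),\qquad\mathcal Bw=\tfrac b4(w_{i,1})_{i<T},\qquad w^{(i)}=\frac1b\sum_kq^{k-1}e_{i,k}.$$
Then $\|\mathcal A\|\le1/2$ and $\|\mathcal B\|\le\sqrt N$. The vectors $w^{(i)}$ are orthonormal and lie in $\ker\mathcal A$. Define
$$S=\log\Big(1+\frac{|\mathcal Aw|^2}{h^2}\Big),\qquad\psi_i=256\log\Big(1+\frac{|\mathcal B(w-w^{(i)})|^2}{h^2}\Big)+\log h,\qquad p_i=(w^{(i)},e^{-D}).$$
On the vertical geodesic above $w^{(i)}$, the function $S$ vanishes and $\psi_i$ decreases at unit rate towards the boundary.

**Lemma B.2.** *Along every geodesic, $\ddot S\ge0$, $s\ddot\psi_i\ge-\ddot S/2$ and $s\dot\psi_i^2\le C(s\|\dot y\|^2+\ddot S)$. Also $\|\nabla^k\psi_i\|\le CN^{k/2}$ for $k=1,2,3$.*

*Proof.* By homogeneity we may assume unit speed. Put $a=N|\mathcal A\omega|$. Lemma B.1 gives $\ddot S\ge a^2/(4N^2)$, that is, $sa^2\le2^{-14}\ddot S$.

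Let $\bar\omega=\sum_jb\,\omega_{j,1}w^{(j)}$, so that $|\bar\omega|=4|\mathcal B\omega|$. We have
$$(\omega-\bar\omega)_{j,k}=\sum_{l<k}q^{k-1-l}(\omega_{j,l+1}-q\omega_{j,l}).$$
Young's convolution inequality and $\sum_{l\ge0}q^l=N$ give $|\omega-\bar\omega|\le4a$. Therefore
$$\big|\,|\mathcal B\omega|-|\omega|/4\,\big|\le a.$$
If $a\le|\omega|/8$, then $|\omega|/8\le|\mathcal B\omega|\le|\omega|/2$. Part 2 of Lemma B.1 and (5) then give $\ddot\psi_i\ge0$. Otherwise $|\omega|\le8a$ and $|\mathcal B\omega|\le3a$, so part 1 gives $\ddot\psi_i\ge-(512\cdot9+64)a^2\ge-2^{13}a^2$. In both cases $s\ddot\psi_i\ge-\ddot S/2$.

Part 1 also gives $|\dot\psi_i|\le C(1+a)$, which proves the third inequality. The derivative bounds follow from Lemma B.1. ∎

**Lemma B.3.** *If $w_{i,k}=0$ for all $k>m$, then $d(y,p_i)\ge D/2$.*

*Proof.* These equations define a vertical totally geodesic subspace. Its distance $d_0$ from $p_i$ satisfies
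$$\sinh d_0=e^D\Big(\sum_{k>m}(w^{(i)}_{i,k})^2\Big)^{1/2}\ge e^Dq^m\sqrt{1-q^{2N}}.$$
Since $1/4\le q^N\le e^{-1}$, this is at least $0.9\,e^D2^{-D/2}\ge e^{D/2}$. ∎

### B.2 Switching between geodesics

Fix a smooth nonincreasing function $\Upsilon$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\sigma(z)=\int_0^z\Upsilon(|t|)\,dt$. Then $|\sigma|\le2$, $0\le\sigma'\le1$, and $\sigma(z)=z$ on $[-1,1]$. For $\xi\in\mathbb R^T$ and $i<T$, let
$$t_i=\Big(\sum_{j>i}\xi_j^2\Big)^{1/2},\qquad\theta_i(\xi)=\big(1-\Upsilon(8|\xi_i|)\big)\Upsilon(16t_i).$$
The first three derivatives of $\theta_i$ are bounded by $C$. They vanish, as does $\theta_i$, outside $\{|\xi_i|>1/8,\ t_i<1/8\}$. These sets are pairwise disjoint, so at most one index is active at any point.

With $\ell=\Lambda D$ for a large absolute constant $\Lambda\ge1$, define
$$W(\xi,y)=S(y)+\frac{\mu_0}2d^2(y,o)+s\ell\sum_{i<T}\theta_i(\xi)\,\sigma\big(\psi_i(y)/\ell\big).$$

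**Lemma B.4.** *For a suitable $\Lambda$, the following statements hold.*

1. *Along every geodesic of $\mathbb R^T\times\mathbb H^n$, $\ddot W\ge\frac{\mu_0}2(\|\dot y\|^2-\ell^2|\dot\xi|^2)$. Also $|\nabla_\xi W|\le\mu_0\ell^2/32$.*
2. *$\|\nabla^2_{\xi\xi}W\|\le Cs\ell$ and $\|\nabla^2_{\xi y}W\|\le Cs\sqrt N$. In the variables $(\ell\xi,y)$, the second and third derivatives of $W$ are bounded by $C$ on $\mathbb R^T\times B(o,1/\mu_0)$.*
3. *The minimizer $y(\xi)$ of $W(\xi,\cdot)$ lies in $B(o,3D)$, and $y(0)=o$. If $\theta_i(\xi)=1$, then $d(y(\xi),p_i)\le D/8$.*

*Proof.* For the active index,
$$\big(\ell\theta_i\sigma(\psi_i/\ell)\big)^{\cdot\cdot}\ge\theta_i\sigma'\ddot\psi_i-C\big(\dot\psi_i^2/\ell+\ell|\dot\xi|^2\big).$$
Since $0\le\theta_i\sigma'\le1$, Lemma B.2 and (2) give
$$\ddot W\ge\Big(\frac12-\frac C\ell\Big)\ddot S+\Big(\mu_0-\frac{Cs}\ell\Big)\|\dot y\|^2-Cs\ell|\dot\xi|^2.$$
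Also $|\nabla_\xi W|\le Cs\ell$. Here $C$ does not depend on $\Lambda$, and $s/\ell=\mu_0/\Lambda$. A large $\Lambda$ therefore gives part 1.

The map $(u,z)\mapsto\ell\theta_i(u/\ell)\sigma(z/\ell)$ has derivatives of orders one to three bounded by $C$, and $sN^{3/2}\le1$. For $d=d(\cdot,o)$, the Hessian of $d^2/2$ is $d\coth d\cdot\mathrm{Id}+(1-d\coth d)\nabla d\otimes\nabla d$. This tensor and its covariant derivative are bounded by $C(1+d)$. Lemmas B.1 and B.2 now give part 2.

For part 3, $\psi_i\ge\log h\ge-d$, so
$$W\ge\tfrac12\mu_0d^2-sd\ge-\tfrac12sD.$$
Also $W(\xi,o)\le256s\log(17/16)\le16s$, which forces $d(y(\xi),o)\le3D$. At $\xi=0$ no index is active, so the minimizer is $o$.

Finally, let $\theta_i(\xi)=1$. Since $d(o,p_i)\le D+1$, $S(p_i)=0$ and $\psi_i(p_i)=-D$, we get $W(\xi,p_i)\le-\frac12sD+2s$. Strong convexity with modulus $\mu_0/2$ gives $d^2(y(\xi),p_i)\le8D\le(D/8)^2$. ∎

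### B.3 The gated outer chain

Let $\Psi(z)=\exp(1-(2z-1)^{-2})$ for $z>1/2$ and $\Psi(z)=0$ otherwise. Let $\Phi(z)=\sqrt e\int_{-\infty}^ze^{-t^2/2}dt$, and
$$\bar f(\xi)=-\Phi(\xi_1)+\sum_{i<T}\big[\Psi(-\xi_i)\Phi(-\xi_{i+1})-\Psi(\xi_i)\Phi(\xi_{i+1})\big].$$

**Lemma B.5** ([17, Lemmas 1–3]). *The functions $\Psi,\Phi$ are smooth, nonnegative and bounded, with bounded derivatives. We have $\bar f(0)-\inf\bar f\le12T$ and $|\nabla\bar f|\le23\sqrt T$. The gradient $\nabla\bar f$ is $C_2$-Lipschitz for an absolute constant $C_2\ge1$. If $\xi_T=0$, then $|\nabla\bar f(\xi)|>1$.*

Since $\Phi(z)+\Phi(-z)=\sqrt{2\pi e}$, the $i$th bracket in $\bar f$ equals
$$\Psi(|\xi_i|)\Phi(-\xi_{i+1})-\sqrt{2\pi e}\,\Psi(\xi_i).\tag{6}$$
We hide its dependence on $\xi_{i+1}$ unless $y$ is near $p_i$. Define
$$\varphi_i(\xi)=\Upsilon(64t_i)\Psi(|\xi_i|)\Phi(-\xi_{i+1}),\qquad\chi_i(y)=1-\Upsilon\Big(\frac{8d(y,p_i)}D\Big),\qquad H(\xi,y)=\bar f(\xi)-\sum_{i<T}\varphi_i(\xi)\chi_i(y).$$
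The functions $\varphi_i$ are nonnegative and have disjoint supports. They are bounded by $C$ together with two derivatives. Each $\chi_i$ is a nondecreasing function of the convex function $d(\cdot,p_i)$, whose Hessian has norm $\coth d(\cdot,p_i)$. Therefore
$$\|\nabla\chi_i\|+\|\nabla^2\chi_i\|\le C/D,\qquad\nabla^2\chi_i\succeq-(C/D^2)\,\mathrm{Id}.\tag{7}$$

Suppose that $\varphi_i(\xi)\ne0$ and $|\xi'-\xi|\le1/32$. Then $|\xi_i'|\ge1/4$ and $t_i(\xi')\le1/16$, so $\theta_i(\xi')=1$. Lemma B.4 gives $\chi_i(y(\xi'))=0$. Consequently
$$H\le\bar f\ \text{ everywhere},\qquad H(\xi,y(\xi'))=\bar f(\xi)\ \text{ whenever }|\xi'-\xi|\le1/32.\tag{8}$$

Finally, put $V(\xi)=\min_yW(\xi,y)$. It is even in each coordinate. It does not depend on the choice of the $e_{i,k}$, because orthogonal maps of $w$ are isometries fixing $o$. By part 1 of Lemma B.4 and partial minimization, $V+\mu_0\ell^2|\xi|^2/4$ is convex. By part 2, $V-Cs\ell|\xi|^2$ is concave. Hence $\nabla V$ exists and is $C\mu_0\ell^2$-Lipschitz.

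### B.4 The resisting oracle

Let $A=[a_1,\dots,a_T]$ have orthonormal columns in $\mathbb R^n$. For $\delta,\ell_x>0$, put $\xi=A^\top x/\ell_x$. The *bilevel instance* has lower-level variable $(u,y)\in\mathbb R^n\times\mathbb H^n$, and
$$f=\delta H(\xi,y),\qquad g=\frac{\mu_0}2|u|^2-\frac{\mu_0\ell}{\ell_x}\langle x,u\rangle+W(A^\top u/\ell,y).\tag{9}$$
The *min-max instance* has lower-level variable $y\in\mathbb H^n$, and
$$f=-g=\delta H(\xi,y)-W(\xi,y)+V(\xi).\tag{10}$$
The starting point is $x=0$, $u=0$, $y=o$.

**Lemma B.6.** *Let $n$ be large enough. For either instance and every deterministic algorithm, the vectors $a_i,e_{i,k}$ can be chosen so that any output produced after at most $(T-1)(m+2)$ queries has $\xi_T=0$.*

*Proof.* Order the hidden vectors in groups. For $i=1,\dots,T-1$, list
$$\{a_i\},\ \{e_{i,1}\},\ \dots,\ \{e_{i,m}\},\ \{e_{i,k}:k>m\},$$
and finish with $\{a_T\}$. There are $J=(T-1)(m+2)+1$ groups. For $j\le J$, call a point *$j$-clean* if $x$ and $u$ are orthogonal to every $a_i$, and $w$ to every $e_{i,k}$, in groups $j,\dots,J$.

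We claim that at a $j$-clean point the values and gradients of $f$ and $g$ are determined by groups $1,\dots,j$. Let $i$ be the largest index such that $a_i$ lies in a group before $j$, with $i=0$ if there is none. We check each term.

- **The term $S$.** We have $16|\mathcal Aw|^2=|w|^2-\sum w_{l,k}^2+\sum(w_{l,k+1}-qw_{l,k})^2$. Its gradient involves $e_{l,k}$ only if one of $w_{l,k-1},w_{l,k},w_{l,k+1}$ is nonzero. In that case $e_{l,k}$ lies in a group at most $j$.
- **The switching terms and $V$.** For $l>i$, the function $\theta_l$ vanishes near the point. For $l\le i$, the vector $e_{l,1}$ lies in a group at most $j$, and $16|\mathcal B(w-w^{(l)})|^2=b^2\sum_kw_{k,1}^2-2bw_{l,1}+1$. The functions $\theta_l$ and $V$ are even in each coordinate, so their partial derivatives vanish in every zero coordinate.
- **The term $H$.** If $i=0$, then $H=-\Phi(\xi_1)$ near the point. Let $i\ge1$. All summands with index $l>i$ vanish near the point. Those with $l<i$ involve only earlier groups, apart from the even factor $\Upsilon(64t_l)$. If the group $\{e_{i,k}:k>m\}$ precedes $j$, then $p_i$ is determined and $a_{i+1}$ lies in group $j$. Otherwise $\chi_i=1$ near the point by Lemma B.3, and also $\Upsilon(64t_i)=1$ there. By (6), the dependence on $\xi_{i+1}$ then cancels.

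The remaining terms involve no hidden vector, which proves the claim.

The $j$-clean points form a totally geodesic submanifold. If $v$ is tangent to it, then $\mathcal H_yg[v]$ and $\mathcal G^2_{xy}g[v]$ are derivatives of the gradient along a geodesic of $j$-clean points. They too are determined by groups $1,\dots,j$.

When the algorithm announces query $j$, choose group $j$ orthogonal to the earlier groups in the same space, and to the corresponding components of the first $j$ query points and vectors $v$. This is possible for $n\ge Tm'+3J+1$. Later groups obey the same rule, so query $j$ is $j$-clean and its answer is consistent with every later choice. Treat the output as one more query. Its number is at most $J$, so it is orthogonal to $a_T$. ∎

In both applications we take $T=\lfloor\Delta/(12\delta)\rfloor\ge2$. Since $ND=2^{-8}\sqrt{D/\mu_0}$,
$$(T-1)(m+2)\ge\frac1C\cdot\frac\Delta\delta\sqrt{\frac D{\mu_0}}.\tag{11}$$

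## C Proofs of Sections 3.1 and 3.3

### C.1 Proof of Proposition 3.1

Put $\bar\zeta=\zeta(11r)$. Consider a grid point with $L\le\hat L\le2L$. Divide $\tilde g$, $G$, $\mu$ and $\eta$ by $\hat L$, and subtract the minimum value of $\tilde g$. Now $\hat L=1$, $\tilde g(y^*)=0$ and $\bar\zeta\mu\le1$. The gradient error on the ball is at most $\nu:=\mu\eta/1000$. Choose the grid value $\gamma$ with
$$\tfrac1{20}\sqrt{\bar\zeta\mu}\le\gamma\le\tfrac1{10}\sqrt{\bar\zeta\mu},\qquad\text{and put }a=\frac\gamma{4\bar\zeta}.$$
Then $\gamma\le1/10$ and $\mu/1600\le a\gamma\le\mu/400$. With $\varrho=\frac12d^2(\cdot,y^*)$, define
$$E=\tilde g(y)+\|p\|^2,\qquad I=\langle p,\mathcal G\varrho(y)\rangle+\gamma\varrho(y),\qquad\mathcal V=E+aI.$$
We have $|aI|\le\frac12\|p\|^2+(a^2+a\gamma)\varrho(y)\le E/2$. Hence $E/2\le\mathcal V\le3E/2$, and initially $\mathcal V\le\frac32\mu r^2$.

Suppose that $\mathcal V\le2\mu r^2$ at the start of a step. Write $G=G(z)$ and $e=G-\mathcal G\tilde g(z)$, and mark updated quantities by $+$. Then $d(y,y^*)\le3r$ and $\|p\|\le2r$. Hence $d(z,y^*)\le5r$ and $\|G\|\le6r$, so the whole step takes place in $B(y^*,11r)$.

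**The change in $E$.** Convexity and smoothness give
$$\tilde g(z)\le\tilde g(y)+\langle G-e,\bar p\rangle,\qquad\tilde g(y^+)\le\tilde g(z)-\tfrac12\|G\|^2+\langle e,G\rangle.$$
Adding $\|p^+\|^2=\|(1-\gamma)\bar p-G/2\|^2$ and using Young's inequality,
$$\begin{aligned}E^+-E&\le-(2\gamma-\gamma^2)\|p\|^2+\gamma\langle G,\bar p\rangle-\tfrac14\|G\|^2+\langle e,G-\bar p\rangle\\&\le-\gamma\|p\|^2-\tfrac18\|G\|^2+\nu^2/\gamma.\end{aligned}\tag{12}$$
The smoothness inequality also gives
$$E^+\le\tilde g(z)+\tfrac12\nu^2+2\|p\|^2+\tfrac12\|G\|^2.\tag{13}$$

**The change in $I$.** Along the geodesic from $y$ to $z$, (2) gives
$$(1-\gamma)\langle\bar p,\mathcal G\varrho(z)\rangle+\gamma\varrho(z)\le I+\bar\zeta\|p\|^2.$$
Along the geodesic from $z$ to $y^+$, it gives
$$I^+\le\big\langle(1-\gamma)\bar p-\tfrac12G,\mathcal G\varrho(z)\big\rangle+\bar\zeta\|p^+\|\|G\|+\gamma\big(\varrho(z)-\langle G,\mathcal G\varrho(z)\rangle+\tfrac12\bar\zeta\|G\|^2\big).$$
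Strong convexity yields $\langle\mathcal G\tilde g(z),\mathcal G\varrho(z)\rangle\ge\tilde g(z)+\mu\varrho(z)$. Also $\nu\,d(z,y^*)\le\frac\mu2\varrho(z)+\nu^2/\mu$. Therefore
$$I^+-I\le2\bar\zeta(\|p\|^2+\|G\|^2)-\tfrac12\tilde g(z)+\nu^2/\mu.\tag{14}$$

**Contraction.** Combining (12)–(14) with $2a\bar\zeta=\gamma/2$ gives
$$\mathcal V^+-\mathcal V\le-\tfrac a2E^++2\nu^2/\gamma\le-\tfrac a3\mathcal V^++2\nu^2/\gamma.$$
Since $6\nu^2/(a\gamma)\le\mu\eta^2/100$, after $k$ steps
$$\mathcal V\le\tfrac32\mu r^2(1+a/3)^{-k}+\mu\eta^2/100.$$
In particular the hypothesis $\mathcal V\le2\mu r^2$ is preserved.

Finally, $\|G\|\le d(z,y^*)+\nu\le3\sqrt{E/\mu}+\nu$. This is at most $\eta$ once $\mathcal V\le\mu\eta^2/50$, which takes $\mathcal O(a^{-1}\log(2r/\eta))=\tilde{\mathcal O}(\sqrt{\kappa\zeta(r)})$ steps. Round $k$ of the grid search costs $\mathcal O(2^k)$ evaluations. The search therefore multiplies the cost by $\mathcal O((1+|i|)^2j^2)$, which is polylogarithmic for the chosen grid point. ∎

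### C.2 Proof of Theorem 3.1

Suppose that $y\in\mathcal U_y$ and $\|\mathcal G_yg(x,y)\|\le\eta$. Lemma 3.1 of [1] states that
$$\|\widehat{\mathcal G}F-\mathcal GF(x)\|\le L_1d(y,y^*(x))+L\,\|v-(\mathcal H_yg)^{-1}\mathcal G_yf\|.$$
With (3) and the choice of $\eta$, this gives
$$\|\widehat{\mathcal G}F-\mathcal GF(x)\|\le\frac{\sqrt\epsilon}4,\qquad|f(x,y)-F(x)|\le\frac{l_f\eta}\mu\le\frac\epsilon{64L_F}.\tag{15}$$
We show by induction that the current pair has these properties and that $\alpha\ge\sqrt\epsilon/(4L_F)$. Both hold initially. By (15), any returned point is then $\epsilon$-stationary.

In a trial step, $\|\mathcal G_yg(x^+,y)\|\le\eta+L\alpha\le2L\alpha$. By (3), Proposition 3.1 applies with radius $2\kappa\alpha\le R/11$. The returned point $y^+$ is within $\eta/\mu\le R$ of $y^*(x^+)$, so it lies in $\mathcal U_y$.

If $\alpha\le\sqrt\epsilon/(2L_F)$, then
$$F(x^+)\le F(x)-\tfrac12\alpha\sqrt\epsilon+\tfrac12L_F\alpha^2\le F(x)-\tfrac14\alpha\sqrt\epsilon.$$
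By (15) the trial is accepted. Hence $\alpha$ never falls below $\sqrt\epsilon/(4L_F)$, which completes the induction.

The value $f(x,y)$ starts at $F(x_0)$ and stays above $F(x_0)-2\Delta$. The accepted step lengths therefore sum to at most $16\Delta/\sqrt\epsilon$. The rejected ones sum to at most $2\alpha_0\le2\Delta/\sqrt\epsilon$.

Conjugate gradients need $\tilde{\mathcal O}(\sqrt\kappa)$ products. Since $4L_F\alpha/\sqrt\epsilon\ge1$, a trial of length $\alpha$ costs
$$\tilde{\mathcal O}\big(\sqrt{\kappa\zeta(2\kappa\alpha)}\big)\le\frac{4L_F\alpha}{\sqrt\epsilon}\,\tilde{\mathcal O}\big(\sqrt{\kappa\zeta(r)}\big).$$
Summing over all trials gives $\tilde{\mathcal O}(\mathcal Q)$. ∎

### C.3 Proof of Theorem 3.2

The hypotheses and $\mathcal Q$ are invariant under rescaling both metrics by a common factor, and under rescaling $g$. So assume $K=1$ and $L=C_1$, where $C_1$ is a large absolute constant. Take instance (9) with
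$$\mu_0=2\mu=\frac{2C_1}\kappa,\qquad D=\frac{C_2r}{4\Lambda},\qquad\ell_x=\frac{C_2\sqrt\epsilon}{L_F}=\frac{C_2r}\kappa,\qquad\delta=\frac{C_2\epsilon}{L_F}.$$
Choose $C_0$ large and $c_0$ small in terms of $C_1$. Then $D\ge512$, $\mu_0D\le2^{-18}$, $3D+R\le1/\mu_0$, $\zeta(R)\le\kappa$, $\ell_x\le1$ and $T\ge2$.

**The lower level.** By part 1 of Lemma B.4, $g$ is strongly convex in $(u,y)$ with modulus $\mu_0/2=\mu$. Let $(u^*,y^*)$ be its minimizer, and put $\xi'=A^\top u^*/\ell$. Then $y^*=y(\xi')\in B(o,3D)$. Optimality in $u$ gives
$$|\xi'-\xi|=\frac{|\nabla_\xi W(\xi',y^*)|}{\mu_0\ell^2}\le\frac1{32}.$$
At $x=0$ the point $(0,o)$ is critical, so it is the minimizer.

Take $\mathcal U_y=\mathbb R^n\times B(o,3D+R)$. The coefficient of $\langle x,u\rangle$ has size $\mu_0\ell/\ell_x=C_1/2$. By part 2 of Lemma B.4, the other second derivatives and all third derivatives are at most $C_1/2$ on $\mathbb R^n\times\mathcal U_y$ if $C_1$ is large. Thus $g$ is $L$-smooth there, and its Hessian is $\rho$-Lipschitz.

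**The upper level.** By (8), $F(x)=\delta\bar f(\xi)$. By Lemma B.5, its smoothness constant is at most $C_2\delta/\ell_x^2=L_F$, and its initial gap is at most $12T\delta\le\Delta$. By (7) and $\ell_x\le1\le D$,
$$\|\nabla^2f\|\le C\delta/\ell_x^2\le CL_F,\qquad\|\nabla f\|\le C\sqrt T\,\delta/\ell_x\le C\sqrt{L_F\Delta}.$$
So Assumptions 3.1–3.3 hold.

**The query count.** If $\xi_T=0$, then $\|\nabla F(x)\|>\delta/\ell_x=\sqrt\epsilon$. By Lemma B.6 and (11), the algorithm needs $\Omega\big(\frac{L_F\Delta}\epsilon\sqrt{\kappa r}\big)=\Omega(\mathcal Q)$ queries. ∎

Corollary 3.1 follows from the two theorems, since $\zeta(r)\asymp r\sqrt K$ in its range and $\zeta(r)=1$ on flat spaces.

## D Proofs of Section 3.4

### D.1 Proof of Theorem 3.3, part 1

**Setting (SC).** We maintain the invariant $\|\mathcal G_yf(x_t,y_t)\|\le\eta$. It holds at $t=0$, and afterwards it is exactly the stopping test of Algorithm 1. By (3), it implies $y_t\in\mathcal U_y$ and
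$$\big|\Gamma_t-\|\mathcal GF(x_t)\|\big|\le\kappa\eta=\frac{\sqrt\epsilon}{32},\qquad F(x_t)-f(x_t,y_t)\le\frac{\eta^2}{2\mu}\le\frac\epsilon{2048L}.\tag{16}$$
In particular, any returned point is $\epsilon$-stationary.

Fix an iteration with $\Gamma_t>\sqrt\epsilon/2$, so that $\lambda:=\lambda_t\ge4L$. Define
$$\mathcal L(u,y)=\hat f_{x_t}(u,y)+\tfrac\lambda2\|u\|^2,\qquad\tilde g(y)=-\min_{u\in\mathbb B}\mathcal L(u,y).$$
As a maximum of $\mu$-strongly convex functions, $\tilde g$ is $\mu$-strongly convex. For $y\in\mathcal U_y$, the function $\mathcal L(\cdot,y)$ is $(\lambda-L)$-strongly convex, and its minimizer $u(y)$ is $\frac13$-Lipschitz in $y$. By Danskin's theorem, $\tilde g$ is $2L$-smooth on $\mathcal U_y$.

For such $y$, the iteration in step 2 is projected gradient descent on $\mathcal L(\cdot,y)$ with step $1/\lambda$. It does not increase $\mathcal L$, and it contracts by the factor $L/\lambda\le1/4$. Therefore
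$$\lambda\|\tilde u(y)-u(y)\|\le4^{1-k}\sqrt\epsilon\le\nu,\qquad\|G(y)-\mathcal G\tilde g(y)\|\le\nu.\tag{17}$$

*Cost of an iteration.* Let $u^*$ minimize the $(\lambda-L)$-strongly convex function $P(u)=\max_{y\in\mathcal U_y}\mathcal L(u,y)$ over $\mathbb B$. Put $\bar y=y^*(\mathrm{Retr}_{x_t}u^*)$. Danskin's theorem gives $\nabla P(u^*)=\nabla_u\mathcal L(u^*,\bar y)$, so $(u^*,\bar y)$ is a saddle point. Thus $\bar y$ minimizes $\tilde g$, and $\tilde g(\bar y)=-P(u^*)\ge-F(x_t)$. By (16),
$$\tilde g(y_t)-\tilde g(\bar y)\le F(x_t)-f(x_t,y_t)+\frac{\Gamma_t^2}{2(\lambda-L)}\le\frac\epsilon L=\mu r^2.$$
Also $\eta\le\mu r$ and $B(\bar y,11r)\subset\mathcal U_y$. Proposition 3.1, with smoothness constant $2L$, shows that the iteration costs $\tilde{\mathcal O}(\sqrt{\kappa\zeta(r)})$ queries.

*Number of iterations.* Since $\nabla P(0)=\mathcal GF(x_t)$,
$$\|u^*\|\le\frac{\|\mathcal GF(x_t)\|}{\lambda-L}\le\frac{\sqrt\epsilon}{4L}.$$
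By (17) and (3), $d(y_{t+1},\bar y)\le2\eta/\mu=\sqrt\epsilon/(16L)$. So $u(y_{t+1})$ lies in the interior of $\mathbb B$. With $u^+=\tilde u(y_{t+1})$, (17) gives $\|\nabla_u\mathcal L(u^+,y_{t+1})\|\le2\nu$. Assumption 3.4 then gives
$$\Gamma_{t+1}\le2\lambda\|u^+\|+4\nu.$$
If $\Gamma_{t+1}>\sqrt\epsilon/2$, it follows that $\|u^+\|\ge\Gamma_{t+1}/(4\lambda)$. Since $\mathcal L(u^+,y_{t+1})\le\mathcal L(0,y_{t+1})\le F(x_t)$, (16) yields
$$F(x_{t+1})\le F(x_t)-\frac\epsilon{512L}\cdot\frac{\Gamma_{t+1}^2}{\Gamma_t^2}+\frac\epsilon{2048L}.$$
Suppose that $\Gamma_0,\dots,\Gamma_{t'}$ all exceed $\sqrt\epsilon/2$. Summing and using $z\ge1+\log z$ gives
$$\tfrac34t'\le512L\Delta/\epsilon+\log(4\Gamma_0^2/\epsilon).$$
Because $y^*$ is $\kappa$-Lipschitz, $F$ is $2\kappa L$-smooth, and hence $\Gamma_0^2\le4\kappa L\Delta$. There are therefore $\tilde{\mathcal O}(L\Delta/\epsilon)$ iterations.

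**Setting (C).** Let $\mu=\epsilon/(L\bar D^2)$, $f_\mu=f-\frac\mu2d^2(\cdot,y_0)$ and $F_\mu=\max_yf_\mu$. Compare with a maximizer of $f$ in $B(y_0,\bar D)$. This shows that the maximizer $y_\mu(x)$ of $f_\mu$ lies in the same ball, that $y_\mu(x_0)=y_0$, and that $F-\epsilon/(2L)\le F_\mu\le F$.

By (2) and $\zeta(R)\le\kappa$, the function $f_\mu$ is $2L$-smooth on $\mathcal M_x\times\mathcal U_y$. Setting (SC) thus applies to $f_\mu$, with radius $\sqrt{\epsilon/(2L\mu)}\le\bar D$ and gap at most $2\Delta$. After $\tilde{\mathcal O}(\mathcal Q')$ queries we obtain $\|\mathcal GF_\mu(x)\|\le\sqrt\epsilon$. For any $z$, with $d=d(x,z)$,
$$F(z)\ge f_\mu(z,y_\mu(x))\ge F_\mu(x)-\sqrt\epsilon\,d-\tfrac L2d^2\ge F(x)-\frac\epsilon L-Ld^2.$$
This is (4). ∎

### D.2 Proof of Theorem 3.3, part 2

Rescale so that $K=1$ and $L=C_1$, a large absolute constant. In both settings $\epsilon/r^2=L^2/\kappa$. By (7), there is an absolute constant $c_1\in(0,1]$ such that $c_1D^2\varphi_i\nabla^2\chi_i\succeq-\frac14\mathrm{Id}$. Take instance (10) with
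$$\delta=(2+C_2)^2\epsilon,\qquad\ell_x=\sqrt\delta,\qquad D=\frac r3,\qquad\mu_0=\frac\delta{c_1D^2}=\frac{9(2+C_2)^2C_1^2}{c_1\kappa}.$$
For suitable $C_0$ and $c_0$, we have $D\ge512$, $\mu_0D\le2^{-18}$, $2R\le1/\mu_0$ and $T\ge2$.

**Concavity.** By Lemma B.4 and the choice of $c_1$, the function $f(x,\cdot)$ is strongly concave with modulus $\mu_0/4\ge L/\kappa$. By (8) and $W\ge V$, its maximizer is $y(\xi)\in B(o,r)$, and
$$F(x)=\delta\bar f(\xi).$$
Thus $y_0=o$ is optimal at $x_0=0$, the initial gap is at most $\Delta$, and $F$ is $C_2$-smooth.

**Smoothness.** Note that $\ell_x^2=c_1\mu_0D^2=c_1sD$. Use Lemma B.4, (7) and the bound on $\nabla V$. On $\mathbb R^n\times B(o,2R)$, the Lipschitz constants of the $xx$, $xy$ and $yy$ blocks are at most
$$C+\frac{C\mu_0\ell^2}{\ell_x^2}=C+\frac{C\Lambda^2}{c_1},\qquad\frac{C(\delta/D+s\sqrt N)}{\ell_x}\le\frac C{\sqrt{c_1}},\qquad C+\frac{C\delta}D\le C,$$
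respectively. These bounds do not depend on $C_1$, so $f$ is $L$-smooth there when $C_1$ is large. The instance therefore belongs to the required setting, with $\mathrm{Retr}_x(u)=x+u$.

**The query count.** Suppose that $\xi_T=0$. Then $\|\nabla F(x)\|^2>\delta>\epsilon$, so $x$ is not $\epsilon$-stationary in setting (SC). Moreover, since $L\ge1$,
$$F(x)-\inf_z\{F(z)+L|z-x|^2\}\ge\frac{\|\nabla F(x)\|^2}{2C_2+4L}>\frac\epsilon L,\qquad\|\nabla F_{1/(2L)}(x)\|\ge\frac{\|\nabla F(x)\|}{1+C_2/(2L)}>\sqrt\epsilon.$$
So $x$ also fails both criteria of setting (C). By Lemma B.6 and (11), the algorithm needs $\Omega\big(\frac{L\Delta}\epsilon\sqrt{\kappa r}\big)=\Omega(\mathcal Q')$ queries. ∎
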